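# Controlling the Action Error in the Within-Orbit Adaptive Leapfrog Integrator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The WALNUTS sampler halves the leapfrog step within each macro step until the energy error passes a test. If the same search stops elsewhere when run backward, the step may fail, and the rest of the orbit then receives zero weight. We ask how these failures compare with what refinement saves, and whether another test would avoid them. We prove that refinement lowers the one-step rejection probability only by changing the sign of the energy error. Where the coarse step is accurate, it therefore gains essentially nothing. Failures also accumulate. As the macro step size $h$ tends to zero at a fixed frequency of refinement, they occur at rate $h^3$ and spoil the orbit weights after order $h^{-3}$ steps. The same obstruction applies to every regular test whose leading term is not a first integral of leapfrog's error Hamiltonian. We then give an explicit test that escapes it: the error in the discrete action. Its failure rate is $O(h^7)$ for every smooth confining potential, and its two-level version never fails on a Gaussian target. The resulting integrator has a shadow Hamiltonian. It retains its weights for order $h^{-6}$ steps, as does jittered leapfrog without adaptation.

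## 1 Introduction & Motivation

**Within-Orbit Adaptation.** Bou-Rabee, Carpenter, Kleppe and Liu [1] build Hamiltonian Monte Carlo orbits from macro steps of size $h$. Each is divided into $\ell$ leapfrog steps, where $\ell$ is found by doubling until the energy error is at most $\delta$. The search may return a different value from the far end of the step [1, Lemma 1], and the orbit weights correct for this mismatch.

Refinement thus removes one loss of weight and introduces another. Which is larger? And is the energy error the right quantity to test?

**Introducing Action Control.** To leading order, a macro step with $\ell$ micro steps follows the vector field $X_H+(h/\ell)^2X_K$. Here $K$ is the error Hamiltonian of leapfrog, given in (1) below. Going forward at one resolution and back at another displaces the state along $X_K$. A good test should be insensitive to this displacement, and $K$ itself has that property. Moreover, if $\ell$ is a function of $K$, then $X_H+(h/\ell)^2X_K$ is still a Hamiltonian vector field.

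The energy error measures the time derivative of $K$. We show that $K$ itself can be measured, with almost exact symmetry in time, by comparing the discrete actions at two consecutive resolutions.

**Main Contributions.**

- **A limit on what refinement can gain.** For every target, the gain in one-step acceptance is at most twice the probability that refinement can change the sign of the energy error (Theorem 1). On a high-dimensional Gaussian, WALNUTS can refine 71% of its steps and reject exactly as often as plain leapfrog (Proposition 1).

- **An almost reversible test.** The asymmetry of the action test is the symplectic area between an arc and its chord (Lemma 2). Failures have probability $O(h^7)$. With two levels they are impossible on Gaussians, at any step size and in any dimension (Theorem 2).

- **Sharp orbit lengths.** A regular test cannot improve on the rate $h^3$ unless its leading term is constant along $X_K$ wherever it switches (Theorem 3). Theorems 2, 4 and 5 give the following comparison.

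| Rule | Failure probability per step | Weights stay intact if and only if |
|---|---|---|
| No refinement | $0$ | $n\ll h^{-6}$ steps |
| Energy control | $\Theta(h^3)$ | $n\ll h^{-3}$ steps |
| Action control | $O(h^7)$ | $n\ll h^{-6}$ steps |

The table refers to a fixed target, jittered macro steps as in [1], and $\delta\asymp h^3$. This scaling keeps the frequency of refinement fixed, as the tuning in [1, Appendix C] prescribes. The upper bounds on failure probabilities are locally uniform in the state.

**Related Work.** The closest work is by Tran, Kleppe and Bou-Rabee [2]. They propose two other error measures to make failures rarer and compare them numerically. They regard exactly reversible selection as apparently infeasible. In celestial mechanics, Dehnen [4] and Hernandez and Dehnen [3] study nearly reversible switching between discrete step sizes. The latter predict and observe a fraction of irreversible steps of order $h^3$. We know of no earlier switching test for leapfrog that improves this order, and of no earlier theorem on the decay of WALNUTS weights.

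Variable steps usually destroy the long-time behavior of symplectic methods [5]. Known remedies transform time or vary the step continuously [10], [6, Chapter VIII], and so leave the fixed macro grid. Kane, Marsden and Ortiz [7] obtain step sizes by varying the discrete action, which gives an implicit method.

Several of our ingredients are classical. Definition 1 is modeled on Poincaré's midpoint generating function [6, Section VI.5]. Differences of actions are identified with areas in [8]. Theorem 1 builds on the fact that the stationary Metropolis acceptance rate is twice the probability of a downhill proposal [9].

**Organization of Paper.** Section 2 fixes notation. Section 3 bounds the gain from refinement, Section 4 introduces action control, and Section 5 treats long orbits. Section 6 returns to two benchmarks of [1].

## 2 Preliminaries

### 2.1 Macro Steps and Their Errors

The target is $\mu\propto e^{-U}$, where $U\in C^\infty(\mathbb R^d)$ tends to infinity at infinity. After a linear change of variables, the mass matrix is the identity. Write
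$$z=(\theta,\rho),\qquad H=U(\theta)+\tfrac12|\rho|^2,\qquad \hat\mu\propto e^{-H},\qquad \mathcal F(\theta,\rho)=(\theta,-\rho).$$
Let $X_f=(\nabla_\rho f,-\nabla_\theta f)$ and $\Omega(v,w)=v_\theta\cdot w_\rho-v_\rho\cdot w_\theta$, so that $df[w]=\Omega(X_f,w)$. The exact flow is $\varphi_t$, and $Df=df[X_H]$ is the derivative along it.

Let $\Phi_\varepsilon$ be the kick–drift–kick leapfrog step. For a macro step of length $t$, put
$$A_\ell=\Phi_{t/\ell}^{\ell},\qquad A_\infty=\varphi_t,\qquad \sigma_\ell=\mathcal F\circ A_\ell,\qquad \Delta_\ell=H\circ A_\ell-H .$$
Each $\sigma_\ell$ is a volume-preserving involution. Also $\Delta_\ell\circ\sigma_\ell=-\Delta_\ell$ and $\sigma_k\sigma_\ell=A_k^{-1}A_\ell$.

Define
$$K=\tfrac1{12}\rho^\top\nabla^2U\rho-\tfrac1{24}|\nabla U|^2,\qquad X=X_K,\tag{1}$$
$$g=XH=-DK=\tfrac14\rho^\top\nabla^2U\,\nabla U-\tfrac1{12}\nabla^3U[\rho,\rho,\rho].$$
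The function $g$ is not identically zero. Otherwise $|\nabla U|$ would be constant, hence zero, since $U$ has a minimizer. Because $K$ is even in $\rho$, we have $X(f\circ\mathcal F)=-(Xf)\circ\mathcal F$.

Taylor expansion gives $\Phi_\varepsilon=\varphi_\varepsilon+\varepsilon^3X+O(\varepsilon^4)$. Summing $\ell$ such local errors yields, uniformly in $\ell$,
$$A_\ell=\varphi_t+t^3\ell^{-2}\big(X+O(t)\big),\qquad \Delta_\ell=t^3\ell^{-2}\big(g+O(t)\big).\tag{2}$$
All $O(\cdot)$ terms involving a state $z$ are uniform for $z$ in compact sets. The constants $c,C>0$ may change from line to line.

### 2.2 Rules and Weights

A *rule* is a distribution $p(\ell\mid z)$, which may depend on $t$ and on a threshold $\delta$.

The *energy rule* of [1] finds the least power of two $\tilde\ell$ for which the range of $H$ over the micro steps is at most $\delta$. It then draws $\ell\sim p_{\rm micro}(\cdot\mid\tilde\ell)$. We assume that these distributions have finite support. We also assume that, for $\tilde\ell>1$, they put mass at least $p_0>0$ outside
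$$\mathcal L=\{1\}\cup\operatorname{supp}p_{\rm micro}(\cdot\mid1).$$
This covers WALNUTS-D, where $\ell=\tilde\ell$, and the randomized default WALNUTS-R2P. Our proofs apply equally when the range is replaced by $|\Delta_\ell|$.

Start from $z_0\sim\hat\mu$. At step $j$, draw a pair $(t_j,\delta_j)$ independently from a fixed law, draw $\ell_j\sim p(\cdot\mid z_j)$, and set $z_{j+1}=A_{\ell_j}z_j$. The weight of $z_n$ relative to $z_0$ in [1] is
$$R_n=e^{H(z_0)-H(z_n)}\prod_{j<n}\frac{p(\ell_j\mid\mathcal Fz_{j+1})}{p(\ell_j\mid z_j)} .$$
Step $j$ has a *mismatch* if its factor in the product differs from one. It *fails* if the factor is zero.

Proposing $z_n$ in a Metropolis step gives acceptance probability $\min(1,R_n)$. For the orbit as a whole we use
$$M_n=\min_{0\le j\le n}R_j\in[0,1],\qquad m_n=\mathbb E M_n .$$
Thus $m_n$ is the probability that all the weights exceed a uniform slice variable. We say that the weights *stay intact* if $m_n\to1$.

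Let $\mathcal O$ denote the orbit together with its variables $(t_j,\delta_j,\ell_j)$. Its reversal $\mathcal O^*$ has states $\mathcal Fz_n,\dots,\mathcal Fz_0$ and lists these variables in the opposite order.

**Lemma 1.** *For measurable $f\ge0$, we have $\mathbb E[R_nf(\mathcal O^*)]=\mathbb E[f(\mathcal O);R_n>0]$. In particular, for Borel sets $Y$ and $j\le n$,*
$$\mathbb E[M_n;\,z_j\in Y]\le\hat\mu(Y).\tag{3}$$

*Proof.* Take as reference the product of Lebesgue measure for $z_0$, the laws of the $(t_j,\delta_j)$, and counting measure for the $\ell_j$. Reversal is an involution preserving this measure. The orbit has density $\pi(\mathcal O)=\hat\mu(z_0)\prod_jp(\ell_j\mid z_j)$, and $R_n=\pi(\mathcal O^*)/\pi(\mathcal O)$. A change of variables gives the identity. For (3), use $M_n\le R_j$ and apply the identity to $j$ steps, with $f=\mathbf 1\{z_0\in\mathcal FY\}$. ∎

### 2.3 The Small-Step Regime

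In the limit theorems of Sections 4 and 5, we let $h\to0$ with
$$t_j=hu_j,\qquad\delta_j=h^3b_j .$$
The $u_j$ are uniform on $[0.8,1.2]$, which is the jitter used in [1]. The $b_j$ are independent of them and have a fixed law with compact support in $(0,\infty)$. Let $b_{\min}$ be the least point of this support.

For the energy rule the law of $b$ is arbitrary, and constant $b$ gives the algorithm of [1]. For the action rule we take $b$ to have a $C^\infty$ density.

## 3 What Refinement Can Gain

In this section $t=h$ and $\delta$ are fixed. Let $r=\mathbb E(1-R_1)_+$ be the rejection probability of one macro step, and let $\Delta=H(z_1)-H(z_0)$. For the energy rule we write $r(\delta)$. Then $r(\infty)$ corresponds to switching the error control off, which for WALNUTS-D gives plain leapfrog.

**Theorem 1.** *Every rule satisfies*
$$r=\mathbb E\operatorname{sgn}\Delta+\mathbb E\big[(1-R_1)_+(1-\operatorname{sgn}\Delta)\big].\tag{4}$$
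*For the energy rule, with any $p_{\rm micro}$,*
$$r(\delta)\ge r(\infty)-2\hat\mu(\Sigma_\delta),$$
*where $\Sigma_\delta=\{|\Delta_1|>\delta\text{ and }\operatorname{sgn}\Delta_\ell\ne\operatorname{sgn}\Delta_1\text{ for some }\ell\in\mathbb N\}$.*

*Proof.* Reversal preserves $\min(\pi(\mathcal O),\pi(\mathcal O^*))$ and changes the sign of $\Delta$. Hence $\mathbb E[\min(1,R_1)\operatorname{sgn}\Delta]=0$, which rearranges to (4).

The last term of (4) is nonnegative. It vanishes when $\delta=\infty$, since then $R_1=e^{-\Delta}$. Finally, for $z_0\notin\Sigma_\delta$, the conditional law of $\operatorname{sgn}\Delta$ is the same for the thresholds $\delta$ and $\infty$. ∎

Making the energy error smaller therefore gains nothing unless its sign changes. Where the coarse step is unstable, $\Sigma_\delta$ can be large, which is consistent with the benefits reported in [1]. Where the coarse step is accurate, $\Sigma_\delta$ is negligible.

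**Corollary 1.** *Suppose that each derivative of $U$ of order at least two is bounded, and that $\mu$ has all moments. Let $\delta=bh^3$ with $b$ fixed. Then $r(\delta)\ge(1-O(h^k))\,r(\infty)$ for every $k$.*

*Proof.* The remainders in (2) now grow at most polynomially in $z$. Thus $|\ell^2\Delta_\ell-\Delta_1|\le h^4P(|z|)$ for a polynomial $P$ and all $\ell$. On $\Sigma_\delta$ this forces $P(|z|)>b/h$, so $\hat\mu(\Sigma_\delta)=O(h^k)$ for every $k$. By (2) and Fatou's lemma, $r(\infty)\ge ch^3$. ∎

## 4 Action Control

### 4.1 The Rule

Let $\theta^{(0)},\dots,\theta^{(\ell)}$ be the micro positions of $A_\ell$ started at $z$, and let $\varepsilon=t/\ell$. The discrete action is
$$S_\ell(z)=\sum_{i=0}^{\ell-1}\left[\frac{|\theta^{(i+1)}-\theta^{(i)}|^2}{2\varepsilon}-\frac\varepsilon2\big(U(\theta^{(i)})+U(\theta^{(i+1)})\big)\right].$$
Let $S_\infty$ be the integral of $\frac12|\rho|^2-U$ along the exact flow over $[0,t]$.

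The gradients of the $i$-th summand in its two arguments are $-\rho^{(i)}$ and $\rho^{(i+1)}$. The summand is also symmetric in these arguments. With $\lambda=\rho\cdot d\theta$, it follows that
$$dS_\ell=A_\ell^*\lambda-\lambda,\qquad S_\ell\circ\sigma_\ell=S_\ell.\tag{5}$$
Both identities are classical for $\ell=\infty$.

**Definition 1.** With $(\theta^k,\rho^k)=A_kz$, the *action error* between resolutions $k$ and $\ell$ is
$$Q_{k,\ell}(z)=S_\ell(z)-S_k(z)+\tfrac12(\rho^k+\rho^\ell)\cdot(\theta^k-\theta^\ell).$$
The *action rule* takes the least power of two $\ell$ with $|Q_{\ell,2\ell}(z)|\le\delta$. Its *two-level version* takes $\ell=1$ if $|Q_{1,2}(z)|\le\delta$, and $\ell=2$ otherwise.

The search terminates because $A_\ell z$ and $S_\ell(z)$ converge as $\ell\to\infty$. It uses only values of $U$ and $\nabla U$. Including the backward search, a successful macro step costs $7\ell-2$ leapfrog steps, compared with $3\ell-2$ for WALNUTS-D. Nothing else in the sampler changes, since the weight correction uses a rule only through the probabilities $p(\ell\mid z)$.

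### 4.2 Two Identities

Write $[z,y]$ for the oriented segment from $z$ to $y$, and use primes for derivatives in $z$. The last term of $Q_{k,\ell}$ is the integral of $\lambda$ over $[A_\ell z,A_kz]$.

**Lemma 2.** *Let $y=A_\ell^{-1}A_kz$. Then*
$$Q_{k,\ell}(\sigma_kz)-Q_{k,\ell}(z)=\int_{A_\ell([z,y])}\lambda-\int_{[A_\ell z,A_\ell y]}\lambda.\tag{6}$$
*Consequently, for fixed $k$ and $\ell$, both $Q_{k,\ell}\circ\sigma_k$ and $Q_{k,\ell}\circ\sigma_\ell$ equal $Q_{k,\ell}+O(t^{10})$. If $U$ is quadratic, both equal $Q_{k,\ell}$.*

*Proof.* We have $\sigma_kz=\sigma_\ell y$. The maps $A_k$ and $A_\ell$ send this point to $\mathcal Fz$ and $\mathcal Fy$, respectively. Using $\mathcal F^*\lambda=-\lambda$ and both parts of (5),
$$Q_{k,\ell}(\sigma_kz)=S_\ell(y)-S_k(z)+\int_{[z,y]}\lambda=S_\ell(z)-S_k(z)+\int_{A_\ell([z,y])}\lambda .$$
Since $A_\ell y=A_kz$, subtracting $Q_{k,\ell}(z)$ gives (6).

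Parametrize the arc $A_\ell([z,y])$ and its chord by $[0,1]$. They stay within $\frac18\|A_\ell''\|\,|y-z|^2$ of each other, and both have speed at most $\|A_\ell'\|\,|y-z|$. Here the norms are suprema over $[z,y]$. Stokes' theorem on the linear homotopy between the two curves bounds (6) in absolute value by
$$\tfrac18\|A_\ell'\|\,\|A_\ell''\|\,|y-z|^3 .$$
Now $|y-z|=O(t^3)$ by (2), and $A_\ell''=O(t)$ because $A_\ell$ is the identity at $t=0$. For quadratic $U$ we have $A_\ell''=0$. The claims for $\sigma_\ell$ follow from $Q_{\ell,k}=-Q_{k,\ell}$. ∎

**Lemma 3.** *Fix $k,\ell\le\infty$ and let $Q=Q_{k,\ell}$. Then*
$$X_Q=A_k-A_\ell+O(t^4),\qquad DQ=-(\Delta_k-\Delta_\ell)+O(t^6).\tag{7}$$
*Moreover, $Q/t^3$ is smooth in $(z,t)$ up to $t=0$, where it equals $(k^{-2}-\ell^{-2})K$.*

*Proof.* Differentiating Definition 1 with the help of (5) gives the exact formula
$$dQ[v]=\Omega\big(A_kz-A_\ell z,\ \tfrac12(A_k'+A_\ell')v\big).$$
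The first argument is $O(t^3)$. Since $A_k'$ and $A_\ell'$ equal $I+O(t)$, the first part of (7) follows.

These Jacobians also equal $\varphi_t'+O(t^3)$, and $\varphi_t'X_H=X_H\circ\varphi_t$. Taking $v=X_H$ therefore gives
$$DQ=-dH(\varphi_tz)[A_kz-A_\ell z]+O(t^6),$$
which is the second part.

Finally, $Q$ is smooth in $(z,t)$, and $dQ=t^3(k^{-2}-\ell^{-2})\,dK+O(t^4)$ by (2). If $\theta_*$ minimizes $U$, then both $Q$ and $K$ vanish at $(\theta_*,0)$. Integrating from that point proves the last claim. ∎

### 4.3 The Failure Rate

Fix a compact set of states in the regime of Section 2.3. By Lemma 3, for each fixed $k$,
$$q_k:=h^{-3}Q_{k,2k}=\tfrac34u^3k^{-2}K+O(h).$$
Hence there is a power of two $L$ such that $|q_L|\le b_{\min}$ on a neighborhood of the set, for all small $h$. Since $q_{2k}=q_k/4+O(h)$, a test that passes at level $k<L$ also passes at level $2k$. On that neighborhood the action rule therefore satisfies
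$$\ell\le k\iff|q_k|\le b,\qquad k=1,2,4,\dots,L.\tag{8}$$

**Theorem 2.**

*(a) For every Gaussian target and all $t,\delta>0$, the two-level action rule has no mismatches.*

*(b) For every $U$ as in Section 2.1, a step of the action rule from $z$ fails with probability $O(h^7)$, uniformly for $z$ in compact sets.*

*Proof.* (a) By Lemma 2, the set $\{|Q_{1,2}|\le\delta\}$ is invariant under $\sigma_1$ and $\sigma_2$.

(b) By (8), the search returns $\ell$ exactly when $|q_\ell|\le b<|q_{\ell/2}|$. The second inequality is omitted if $\ell=1$. By Lemma 2, replacing $z$ with $\sigma_\ell z$ changes both $q_\ell$ and $q_{\ell/2}$ by $O(h^7)$. A failure thus requires $b$ to lie within $O(h^7)$ of one of the finitely many numbers $|q_k(z)|$, $k\le L$. The variable $b$ is independent of $u$ and has a bounded density. ∎

**Remark 1.** The action test alone does not bound the energy error. As a safeguard, one can also require the range of $H$ to be below a fixed constant. On compact sets this requirement is inactive for small $h$, so Theorems 2(b) and 5 are unaffected.

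## 5 Weights Along Long Orbits

Throughout this section we work in the regime of Section 2.3, and $n$ may depend on $h$. Let $N(Y)=\#\{0\le j\le n:z_j\in Y\}$.

### 5.1 An Obstruction for Threshold Tests

The obstruction involves only the decision whether to refine at all.

**Definition 2.** Let $\gamma(z,t)=\max_i\gamma_i(z,t)$ for finitely many continuous functions on $\mathbb R^{2d}\times[0,1]$, each smooth where it is positive. A rule is *regular* with test $t^3\gamma$ if the following hold.

1. $\gamma(\sigma_1z,t)=\gamma(z,t)+O(t^4)$.
2. There are a set $\mathcal L\ni1$ and $p_0>0$ such that $\ell\in\mathcal L$ when $t^3\gamma\le\delta$, while otherwise $\ell\notin\mathcal L$ with probability at least $p_0$.

The first condition holds for any error measure that is reversible in the sense of [2]. Write $\gamma(z)=\gamma(z,0)$, and likewise for $\gamma_i$. Then $\gamma\circ\mathcal F=\gamma$. The energy rule is regular with $\gamma=|g|$, and the action rule is regular with $\gamma=\frac34|K|$.

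The *switching zone* is the open set
$$B=\{z:\ \mathbb P(0.8^3\gamma(z)<b<1.2^3\gamma(z))>0\}.$$
Let $B_+$ consist of those $z\in B$ at which $X\gamma_i>0$ for every $i$ attaining the maximum. On $B$, the function $\gamma$ is locally Lipschitz, and $\nabla\gamma=\nabla\gamma_i$ almost everywhere on $\{\gamma=\gamma_i\}$. Up to null sets, therefore,
$$B_+=B\cap\{X\gamma>0\},\qquad\mathcal FB_+=B\cap\{X\gamma<0\}.$$
Put $B_*=B\cap\{X\gamma\ne0\}$.

**Lemma 4.** *Let $Y\subset B_+$ be compact. For small $h$, a step of the regular rule from any $z\in Y$ fails with probability at least $ch^3$.*

*Proof.* It suffices to treat a small neighborhood of one point of $B_+$. There, for small $t$, the maximum is attained only by indices with $X\gamma_i\ge\eta$, for some $\eta>0$. By (2),
$$\sigma_1\sigma_\ell z=z-(1-\ell^{-2})t^3X(z)+O(t^4).$$
Hence, for all $\ell\ge2$,
$$\gamma(\sigma_\ell z,t)=\gamma(\sigma_1\sigma_\ell z,t)+O(t^4)\le\gamma(z,t)-\tfrac12\eta t^3 .$$

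Put $v(u)=u^3\gamma(z,hu)$, and suppose that
$$b<v(u)\le b+\eta h^3/8.\tag{9}$$
The test then demands refinement at $z$. Since $u^6>1/4$, it demands none at $\sigma_\ell z$ for any $\ell\ge2$. With probability at least $p_0$ the rule draws $\ell\notin\mathcal L$, and the step fails.

After shrinking the neighborhood, there is a fixed set of values of $b$, of positive probability, for which $v(0.8)<b$ and $b+\eta h^3/8<v(1.2)$. The function $v$ is Lipschitz uniformly in $h$. For these $b$, (9) therefore holds on a set of $u$ of measure at least $ch^3$. ∎

**Lemma 5.** *If $nh^3\to\infty$, then $\mathbb E[M_nN(B_*)]=o(n)$.*

*Proof.* Let $Y\subset B_+$ be compact and let $\epsilon>0$. Applying Lemma 4 at successive visits to $Y$ gives
$$\mathbb P\big(R_n>0,\ N(Y)\ge\epsilon n\big)\le(1-ch^3)^{\epsilon n-1}\to0 .$$
Since $M_n\le\mathbf 1\{R_n>0\}$, this probability bounds $\mathbb E[M_n;N(Y)\ge\epsilon n]$. Since $M_n\le R_n$, Lemma 1 shows that it also bounds $\mathbb E[M_n;N(\mathcal FY)\ge\epsilon n]$. Thus $\mathbb E[M_nN(Y\cup\mathcal FY)]=o(n)$.

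By (3), the rest of $B_*$ contributes at most $(n+1)\hat\mu(B_*\setminus(Y\cup\mathcal FY))$. This measure can be made arbitrarily small by the choice of $Y$. ∎

**Theorem 3.** *Suppose that a regular rule has $\hat\mu(B_*)>0$. Then its first step fails with probability at least $ch^3$ for small $h$. If $nh^3\to\infty$, then $\limsup m_n\le1-\hat\mu(B_*)$.*

*Proof.* The first claim follows from Lemma 4, since $\hat\mu(B_+)=\hat\mu(B_*)/2$. For the second, write
$$(n+1)m_n=\mathbb E[M_nN(B_*)]+\mathbb E[M_nN(B_*^c)]$$
and apply Lemma 5 and (3). ∎

A regular test can thus do better only if $X_K\gamma=0$ almost everywhere on its switching zone. The action test satisfies this condition identically.

### 5.2 Energy Control

Let $\Gamma=\mathbb P(u^3|g(z_0)|\le b)$, the limiting probability that the energy test asks for no refinement.

**Theorem 4.** *Assume that $\nabla^2U\,\nabla U\ne0$ almost everywhere. The energy rule has the following properties.*

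*(a) If $nh^3\to0$, then $m_n\to1$.*

*(b) For small $h$ and all $n$, we have $\mathbb P(R_n=0)\ge c\min(nh^3,1)$.*

*(c) If $nh^3\to\infty$, then $\limsup m_n\le\Gamma$.*

The assumption holds whenever $U$ is real-analytic or has a positive definite Hessian. Note that tightening the tolerance sends $\Gamma$ to zero.

*Proof.* The function $Xg$ is a polynomial in $\rho$ with constant term $|\nabla^2U\,\nabla U|^2/48$. It is therefore nonzero almost everywhere, so $B_*=B$ up to a null set. Moreover, $B$ contains the nonempty open set
$$B_0=\{b_{\min}/1.2^3<|g|<b_{\min}/0.8^3\}.$$

(a) We first show that a mismatch has probability $O(h^3)$ on compact sets. The range of $H$ at level $k$ is $t^3k^{-2}(|g|+O(t))$. Hence only finitely many levels $k$ and counts $\ell$ occur.

If $|g(z)|\le b_{\min}/2$, both searches stop at level one. Otherwise $H$ is monotone along the micro steps from $z$ and from $\sigma_\ell z$. The two ranges at level $k$ are then $|\Delta_k(z)|$ and
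$$|\Delta_k(\sigma_\ell z)|=|\Delta_k(\sigma_k\sigma_\ell z)|=|\Delta_k(z)|+O(h^6).$$
Since $\partial_u|\Delta_k(z)|\ge ch^3$, they lie on opposite sides of $\delta$ with probability $O(h^3)$.

Each step also changes $H$ by $O(h^3)$. So for each energy level $E$ there is a constant $C$ such that
$$\mathbb E[M_n\mid z_0]\ge1-Cnh^3\qquad\text{whenever }H(z_0)\le E.\tag{10}$$
Indeed, when $Cnh^3\le1$ the orbit remains in the compact set $\{H\le E+1\}$. Letting $h\to0$ and then $E\to\infty$ proves (a).

(b) Choose a compact set $Y\subset B_+$ of positive measure. By Lemma 1 and (10), for $j\le ch^{-3}$,
$$\mathbb P(R_j>0,\ z_j\in Y)=\mathbb E[R_j;\,z_0\in\mathcal FY]\ge\hat\mu(Y)/2 .$$
By Lemma 4, each such step is the first to fail with probability at least $ch^3$. Summing over $j$ proves (b).

(c) Let $Y$ be a compact subset of $B_1=\{|g|>b_{\min}/1.2^3\}$. Along an exact orbit, $K$ is bounded and $DK=-g$, so $|g|$ has infimum zero. Every forward orbit from $Y$ therefore meets $B_0$.

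By compactness and (2), there are $T,c>0$ with the following property for small $h$. Every numerical orbit from $Y$ has at least $c/h$ of its first $T/h$ states in $B_0$, whatever the $u_j$ and $\ell_j$. Double counting gives
$$N(Y)\le C\big(h^{-1}+N(B)\big).$$
By Lemma 5, $\mathbb E[M_nN(Y)]=o(n)$. As in Theorem 3, we obtain $\limsup m_n\le1-\hat\mu(Y)$. Letting $Y$ exhaust $B_1$ gives $\limsup m_n\le1-\hat\mu(B_1)\le\Gamma$. ∎

### 5.3 Action Control

Rare failures are not enough, since switching the step size could still make the energy drift. The next lemma controls this drift.

**Lemma 6.** *Consider the action rule or the rule $\ell\equiv1$, and fix a compact set of states. There are functions $V=V_h$, bounded with all derivatives on compact sets uniformly in small $h$, such that $\tilde H=H+h^2V$ satisfies*
$$\mathbb E\big[\tilde H(z_1)-\tilde H(z_0)\mid z_0=z\big]=O(h^6)$$
*on that set.*

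*Proof.* Take $L$ as in (8), or $L=1$ for the rule $\ell\equiv1$. The sums below run over powers of two. By (8), every sequence $(y_k)$ satisfies
$$y_\ell=y_L+\sum_{k<L}\mathbf 1\{|q_k|\le b\}\,(y_k-y_{2k}).\tag{11}$$
The function $\Psi(x)=\int_0^x\mathbb P(b\ge|s|)\,ds$ is smooth, and the indicator in (11) has mean $\Psi'(q_k)$ over $b$. Define
$$G=\mathbb E_u\Big[h^{-3}Q_{L,\infty}+\sum_{k<L}\Psi(q_k)\Big].$$
By Lemma 3, $G$ and its derivatives are locally bounded uniformly in $h$.

Apply (11) to $y_k=A_kz-\varphi_tz$ and to $y_k=\Delta_k(z)$, and use (7). With all expectations conditional on $z_0=z$, this gives
$$\mathbb E[z_1-\varphi_{hu}z]=h^3X_G+O(h^4),\qquad\mathbb E[H(z_1)-H(z)]=-h^3DG+O(h^6).\tag{12}$$

Since $\mathbb Eu=1$, we can expand $x/(\mathbb Ee^{ux}-1)=1+\alpha_1x+\alpha_2x^2+O(x^3)$. Set
$$V=G+\alpha_1hDG+\alpha_2h^2D^2G .$$
Taylor expansion along the exact flow yields
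$$\mathbb E\,V(\varphi_{hu}z)-V(z)=hDG+O(h^4).\tag{13}$$
Next, $z_1-\varphi_{hu}z=O(h^3)$ and $dV(\varphi_{hu}z)=dG(z)+O(h)$. The first part of (12) then gives
$$\mathbb E[V(z_1)-V(\varphi_{hu}z)]=h^3\,dG[X_G]+O(h^4)=O(h^4),\tag{14}$$
because $dG[X_G]=0$. Adding $h^2$ times (13) and (14) to the second part of (12) proves the lemma. ∎

By Lemma 3, $V=\psi(K)+O(h)$ for a smooth function $\psi$. The shadow Hamiltonian $H+h^2K$ of fixed-step leapfrog is thus replaced, to leading order, by $H+h^2\psi(K)$.

**Theorem 5.** *For the action rule, and also for the rule $\ell\equiv1$, we have $m_n\to1$ if and only if $nh^6\to0$.*

*Proof.* Fix $E$. Let $\nu=0$ if $H(z_0)>E$. Otherwise let $\nu$ be the first $j$ with $H(z_j)>E+1$. Apply Lemma 6 on $\{H\le E+1\}$. Before time $\nu$, the increments of $\tilde H$ are
$$h^3\big(u^3\ell^{-2}g+u\,DG\big)+O(h^4).\tag{15}$$
Consequently,
$$H(z_{j\wedge\nu})-H(z_0)=W_j+O(jh^6+h^2),\tag{16}$$
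where $W$ is a martingale with $W_0=0$ and increments $O(h^3)$.

*Sufficiency.* If $nh^6\to0$, Doob's inequality shows that (16) tends to zero in probability, uniformly in $j\le n$. In particular, $\mathbb P(0<\nu\le n)\to0$. By Theorem 2(b), a failure before time $n\wedge\nu$ has probability $O(nh^7)$. Letting $E\to\infty$, we obtain $\max_{j\le n}|\log R_j|\to0$ in probability. Hence $m_n\to1$.

*Necessity.* Suppose that $m_n\to1$ along a sequence on which $nh^6$ is bounded away from zero. Since $m_n$ is nonincreasing in $n$, we may take $n=\lfloor\tau h^{-6}\rfloor$ for any small fixed $\tau>0$. Choose $\eta>0$ and $E$ with $\hat\mu(|g|>\eta)>\hat\mu(H>E)$. The constants below do not depend on $\tau$.

Both rules are deterministic given $(t,\delta)$, so $R_j\le e^{H(z_0)-H(z_j)}$. Hence $\max_{j\le n}H(z_j)-H(z_0)\to0$ in probability, and $\mathbb P(0<\nu\le n)\to0$. The left side of (16) is bounded, so
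$$\mathbb E|W_n|=2\,\mathbb E(W_n)_+\le C\tau+o(1).\tag{17}$$

We now bound the variance of $W_n$ from below. For each $k\le L$, the function $u\mapsto u^3k^{-2}$ is uniformly convex on $[0.8,1.2]$. It is therefore within $\epsilon$ of any given affine function only on a set of measure $O(\sqrt\epsilon)$. A union bound over $k$ shows that (15) has conditional variance at least $h^6(cg^2-o(1))$.

By (3), the measure $\mathbb E[M_n;z_j\in\cdot\,]$ is dominated by $\hat\mu$. It is also dominated by the law of $z_j$, and it has mass $m_n$. The law of $z_j$ is thus within $1-m_n$ of $\hat\mu$ in total variation. It follows that $\mathbb P(|g(z_j)|>\eta,\ j<\nu)\ge c$ for all $j<n$ and small $h$. Hence $\mathbb EW_n^2\ge c\tau-o(1)$.

Burkholder's inequality gives $\mathbb EW_n^4\le C\tau^2$. By Hölder's inequality,
$$\mathbb E|W_n|\ge\frac{(\mathbb EW_n^2)^{3/2}}{(\mathbb EW_n^4)^{1/2}}\ge c\sqrt\tau-o(1).$$
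For small $\tau$ this contradicts (17). ∎

These results can be read in terms of cost. At a fixed frequency of refinement, reaching integration time $T=nh$ with intact weights takes $n\gg T^{3/2}$ macro steps under energy control. Under action control it takes $n\gg T^{6/5}$.

## 6 Two Benchmarks

### 6.1 High-Dimensional Gaussian

The conclusion of Section 3 also holds at a fixed tolerance and a rejection rate of order one. For WALNUTS-D it becomes an equality.

**Proposition 1.** *Let $\mu=\mathcal N(0,I_d)$ and $t=h$, and fix $\delta$. Let $d\to\infty$ with $h^3\sqrt d/4=s$ fixed, where $0<s^2<2\delta$. Then $\hat\mu(\Sigma_\delta)\to0$. For WALNUTS-D,*
$$\lim r(\delta)=\lim r(\infty)=\mathbb P\big(|\mathcal N(0,1)|\le s/2\big).$$

*Proof.* Take $i$ micro steps of size $\varepsilon=h/\ell$, and put $x=i/\ell$. The position becomes $\alpha\theta+\beta\rho$, where
$$\alpha=1+O(h^2),\qquad\beta=xh(1+O(h^2)),\qquad1-\alpha^2=(1-\varepsilon^2/4)\beta^2 .$$
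Leapfrog conserves $H-\varepsilon^2|\theta|^2/8$, so the energy changes by
$$\frac{\varepsilon^2}{8}\Big(2\alpha\beta\,\theta\cdot\rho+\beta^2(|\rho|^2-|\theta|^2)+\frac{\varepsilon^2\beta^2}{4}|\theta|^2\Big).$$
Put $\xi=\theta\cdot\rho/\sqrt d$ and $s_\ell=s/\ell^2$. Whenever $|\theta|^2$ and $|\rho|^2$ are $d+O_P(\sqrt d)$, this change equals
$$xs_\ell\big((1+o(1))\,\xi+xs_\ell/2+o_P(1)\big),\tag{18}$$
uniformly in $i$ and $\ell$. Under $\hat\mu$, the variable $\xi$ is asymptotically standard normal. Below we discard events of vanishing probability.

Fix $0<\eta<\delta/s-s/2$. If $|\Delta_1|>\delta$, then (18) gives $\xi>\eta$ or $\xi<-s-\eta$. In either case all the $\Delta_\ell$ have the same sign, so $\hat\mu(\Sigma_\delta)\to0$. For both thresholds, $\mathbb E\operatorname{sgn}\Delta$ therefore has the same limit as $\mathbb E\operatorname{sgn}(\xi+s/2)$, which is the stated one.

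By (4), it remains to exclude failures with $\Delta\le0$. The backward test always passes at the chosen level $\ell$, so such a failure needs $\ell>1$. It then has $\xi<-s-\eta$. The chosen level is tight by (18), so we may treat each $\ell$ separately.

For $k<\ell$, (18) shows that $H$ decreases along the micro steps of $A_k$. The test failed at level $k$, so $|\Delta_k(z)|>\delta$.

The squared norms of $\theta$ and $\rho$ change by $o_P(\sqrt d)$ over the step, so (18) also holds at $\sigma_\ell z$. From $\Delta_\ell\circ\sigma_\ell=-\Delta_\ell$ we get $\xi(\sigma_\ell z)=-\xi-s_\ell+o_P(1)$. Hence
$$\Delta_k(\sigma_\ell z)=|\Delta_k(z)|+s_k(s_k-s_\ell)+o_P(1)>\delta .$$
The backward search therefore returns $\ell$, and the step does not fail. ∎

For example, take $\delta=0.3$, the value used for this target in [1], and $s=0.75$. In the limit, 71% of the steps are refined, and the rejection probability is 29% with or without refinement.

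### 6.2 Neal's Funnel

The funnel potential
$$U(\omega,x)=\omega^2/18+d\omega/2+e^{-\omega}|x|^2/2$$
is analytic and tends to infinity. Theorems 2(b), 4 and 5 therefore apply. A direct calculation gives
$$\mathbb E_{\hat\mu}[K\mid\omega]=\tfrac1{24}\big(de^{-\omega}+d/2+2/9-\omega^2/81\big).$$
In the neck, the leading term of the action test thus asks for micro steps proportional to $e^{\omega/2}$. This is also how the leapfrog stability limit scales there.

## 7 Conclusion & Outlook

Where the coarse step is accurate, energy control exchanges energy errors, which largely cancel along an orbit, for failures, which accumulate. Testing the action error reduces the failure rate from order $h^3$ to $O(h^7)$. It also restores the order of the usable orbit length to that of non-adaptive leapfrog. Three questions remain open.

- **Practical step sizes.** Section 5 is asymptotic for a fixed target. Action control costs up to five times as much per macro step, and we have not tested numerically when this is repaid.

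- **Soft thresholds.** Theorem 3 does not cover rules whose probabilities $p(\ell\mid z)$ vary smoothly with $z$. Identity (4) still constrains them, but their weights may decay differently.

- **Exact reversibility.** Theorem 2(a) gives an exactly reversible adaptive rule for Gaussian targets. We do not know whether a comparable rule exists for general targets.
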